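# The Optimal Synergy Gap in Quaternion-Based Attitude Stabilization Is Approached by Two Potential Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synergy gap of a family of potential functions limits the hysteresis that the associated hybrid attitude controller can use. We determine its supremum over all finite centrally synergistic $\mathcal C^1$ families on the unit quaternions with gradients bounded by $L$ and Hessians bounded by $K\le\infty$. The supremum is $\pi L/3-17L^2/(18K)$ if $L/K\le 3\pi/17$, and $\pi^2K/34$ otherwise. No family attains it, and an explicit pair of potentials, consistent with the quaternion representation, approaches it. The pair has closed-form critical points and accepts any positive definite weighting matrix. The two-potential design of Tong, Ding, Fang and Cheng stays below $17/24$ of the supremum for all of its parameters, and below one half when $K=\infty$. We also find the supremum over consistent families that need not be central. Finally, for $K=\infty$, we find the sharp trade-off between the gap of a central family and the least strength of its feedback away from the target. That construction uses finitely many potentials rather than two.

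## 1. Introduction

No continuous state feedback globally stabilizes the attitude of a rigid body [2]. With unit quaternions there is a further difficulty, because $Q$ and $-Q$ describe the same attitude. A feedback is called *consistent* if it takes the same value at both.

*Methodology.* Synergistic hybrid feedback [3,4] switches, with hysteresis, among the gradients of several potential functions. At each undesired critical point of one member, another member must be lower by a margin called the *synergy gap*. The family is *central* if every member vanishes at the desired attitude. Central families are usually obtained by the angular warping of Mayhew and Teel [5]. Berkane and Tayebi [6] computed the gap of a warped pair on $\mathrm{SO}(3)$ and optimized its warping axis. Further warped families appear in [7,8,9]. The closest work is that of Tong, Ding, Fang and Cheng [1]. Their main theorem gives a consistent central pair on $\mathbb S^3$, with a lower bound on its gap, provided that a weighting matrix has distinct eigenvalues. Other designs use a continuous auxiliary variable [10,11], or a Morse function together with one additional vector field [12].

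*Motivation.* These works estimate or tune the gap within a chosen construction. We know of no earlier result that gives the largest gap over all families, or that decides whether using only two potentials reduces it. Since the gap scales with the potentials, the question requires a normalization. We bound the magnitude and the stiffness of the feedback.

*Contribution.* Theorem 1 gives the exact supremum of the gap under these bounds and shows that two consistent central potentials approach it. The supremum is not attained. Hence every finite central $\mathcal C^1$ family, of any size, is strictly improved by one of our pairs obeying the same bounds. The eigenvalue assumption of [1] is not needed. A nearly maximal gap has a cost, namely weak feedback on part of the state space. Theorem 2 shows that this cost is unavoidable for central families and determines it when only the magnitude is bounded.

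The upper bounds use the classical mountain pass principle [13] and the penalization argument of Ekeland [14]. The constant $\pi/3$ is one third of the length of the shortest noncontractible loop of $\mathbb S^3/\{\pm1\}$, a fraction familiar from Gromov's systolic estimates [15]. Mirror-image pairs, and the use of a quadratic form to isolate critical points, come from [1,5,6].

Section 2 formulates the problems and Section 3 recalls the controller. Section 4 presents the main results, Section 5 compares them with [1], and Section 6 concludes.

## 2. Preliminaries and Problem Formulation

### 2.1. Notations

Write $Q=[\eta,\epsilon^\top]^\top\in\mathbb S^3$, $\mathbf i=[1,0,0,0]^\top$ and $\mathcal A=\{\pm\mathbf i\}$. Let
$$\operatorname{dist}(Q,Q')=\arccos(Q^\top Q'),\qquad d(Q)=\operatorname{dist}(Q,\mathcal A).$$
The rotation angle of $Q$ is $2d(Q)$. For $v\in\mathbb S^2$, put $\gamma_v(t)=[\cos t,\ \sin t\,v^\top]^\top$. The *meridian* $\gamma_v([0,\pi])$ joins $\mathbf i$ to $-\mathbf i$. The Riemannian gradient with respect to $Q$ is denoted by $\operatorname{grad}$.

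### 2.2. Attitude Representation by Unit Quaternions

With $\Lambda(Q)=[-\epsilon,\ \eta I_3-\epsilon^\times]^\top$, the rigid body obeys
$$\dot Q=\tfrac12\Lambda(Q)\omega,\qquad J\dot\omega=-\omega^\times J\omega+\tau_c, \tag{1}$$
where $J=J^\top>0$. The columns of $\Lambda(Q)$ form an orthonormal basis of the tangent space at $Q$.

### 2.3. Synergistic Potential Functions

A *family* is a function $U:\mathbb S^3\times\mathbb Q\to\mathbb R_{\ge0}$ that is $\mathcal C^1$ in $Q$, where $\mathbb Q$ is a finite index set. Let $\operatorname{Crit}U$ be the zero set of $\operatorname{grad}U$, and put
$$\mu_U(Q,q)=U(Q,q)-\min_{p\in\mathbb Q}U(Q,p).$$

**Definition 1** ([1,4]). The family $U$ is *synergistic with gap exceeding* $\delta>0$ if the following hold:

1. Its zero set $\mathcal B$ lies in $\mathcal A\times\mathbb Q$ and projects onto $\mathcal A$.
2. $\mu_U>\delta$ on $\mathcal N=(\operatorname{Crit}U\cup(\mathcal A\times\mathbb Q))\setminus\mathcal B$.

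It is *central* if $\mathcal B=\mathcal A\times\mathbb Q$, and *consistent* if $U(-Q,q)=U(Q,q)$ for all $(Q,q)$. Its *gap* is $\Delta(U)=\inf_{\mathcal N}\mu_U$.

Consistent families are exactly the lifts of families on $\mathrm{SO}(3)$.

**Definition 2.** Let $0<L<\infty$ and $0<K\le\infty$. The class $\mathcal U(L,K)$ consists of the families, of any finite size, with the following property. For each $q$ and each unit-speed great circle $\gamma$, the function $f(t)=U(\gamma(t),q)$ satisfies $|f'|\le L$, and $f'$ is $K$-Lipschitz. The second condition is void if $K=\infty$.

For $\mathcal C^2$ families this means $|\operatorname{grad}U|\le L$ and $\|\operatorname{Hess}U\|\le K$.

### 2.4. Problem Formulation

**Problem 1.** Find the supremum of $\Delta(U)$ over the centrally synergistic families in $\mathcal U(L,K)$, and approach it with a consistent family of minimal size.

**Problem 2.** For $K=\infty$, find how this supremum decreases when the gradient must also be bounded below on the flow set, away from $\mathcal A$.

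## 3. Synergistic Hybrid Feedback

### 3.1. Hybrid Feedback and Closed-loop Stability

Let $\kappa_U=\Lambda^\top\operatorname{grad}U$. Then $|\kappa_U|=|\operatorname{grad}U|$, and $\kappa_U$ is consistent whenever $U$ is. In the framework of [16], the index evolves by
$$\dot q=0\ \text{ if }\mu_U\le\delta,\qquad q^+\in\operatorname*{argmin}_p U(Q,p)\ \text{ if }\mu_U\ge\delta. \tag{2}$$
The kinematic and dynamic controllers are, respectively,
$$\omega=-k_p\kappa_U,\qquad \tau_c=-k_p\kappa_U-k_d\omega,\qquad k_p,k_d>0. \tag{3}$$

We use the following known result [1, Sections 3.3 and 4.4], which builds on [4].

**Fact 1.** If $U$ is synergistic with gap exceeding $\delta$, then $\mathcal A\times\mathbb Q$ is robustly uniformly globally asymptotically stable for the kinematic closed loop. The same holds for $\mathcal A\times\{0\}\times\mathbb Q$ and the dynamic closed loop.

### 3.2. Discussion

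Replacing $(U,\delta,k_p)$ by $(cU,c\delta,k_p/c)$ leaves the closed loop unchanged, so gaps can be compared only at a fixed scale. In Definition 2, $k_pL$ bounds the proportional action in (3). Along $\dot Q=\Lambda(Q)v$ with $|v|=1$ we have $f'=v^\top\kappa_U$. Thus $K$ bounds the stiffness of the feedback about any fixed axis.

## 4. Main Results

Define
$$\delta_c=\begin{cases}\dfrac{\pi L}{3}-\dfrac{17L^2}{18K},& \dfrac LK\le\dfrac{3\pi}{17},\\[2mm] \dfrac{\pi^2K}{34},&\text{otherwise},\end{cases}\qquad
\delta_n=\begin{cases}\dfrac{\pi L}{4}-\dfrac{L^2}{2K},& \dfrac LK\le\dfrac{\pi}{4},\\[2mm] \dfrac{\pi^2K}{32},&\text{otherwise}.\end{cases}$$
Direct comparison shows that $\delta_n\le\delta_c$ exactly when $L/K\le\frac\pi4(1-17^{-1/2})$. In all cases $\delta_n\le\frac{17}{16}\delta_c$.

### 4.1. An Extremal Profile

For $\ell>0$ and $0<t<\ell$, let $w_\ell(t)=\min\{L,Kt,K(\ell-t)\}$. Put
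$$\Phi_\ell(t)=\int_{\min\{|t|,\ell\}}^{\ell}w_\ell(s)\,ds,\qquad H(\ell)=\Phi_\ell(0).$$
The function $\Phi_\ell$ is even, decreases strictly on $[0,\ell]$, and vanishes beyond $\ell$. The function $H$ increases continuously and strictly from $0$ to $\infty$, and $H(\pi/2)=2\delta_n$.

If $K=\infty$, then $\Phi_\ell(t)=L\max\{\ell-|t|,0\}$. If $K<\infty$, put $\rho_\ell=\min\{L/K,\ell/2\}$. Then $H(\ell)=K\rho_\ell(\ell-\rho_\ell)$ and
$$\Phi_\ell(t)=\begin{cases}H(\ell)-Kt^2/2,&0\le t\le\rho_\ell,\\ K\rho_\ell(\ell-\rho_\ell/2-t),&\rho_\ell\le t\le\ell-\rho_\ell,\\ K(\ell-t)^2/2,&\ell-\rho_\ell\le t\le\ell.\end{cases}\tag{4}$$
Finally, let $\rho=\min\{L/K,3\pi/17\}$ and $\ell_*=\pi/3+\rho/9$. The next three lemmas are proved in Appendix A.

**Lemma 1.** On $(0,\pi/2]$, the function $g(\ell)=H(\ell)-\Phi_\ell(\pi-2\ell)$ has the unique maximizer $\ell_*$. Moreover, $g(\ell_*)=\delta_c$, $\rho_{\ell_*}=\rho$ and $H(\ell_*)\le\frac{18}{17}\delta_c$.

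**Lemma 2.** Let $f:\mathbb R\to\mathbb R_{\ge0}$ be $\mathcal C^1$, with $|f'|\le L$ and $f'$ $K$-Lipschitz. If $f'(y)=0$ and $f(y)\ge H(\ell)$, then $f(y+t)\ge\Phi_\ell(t)$ for all $t$. If also $K<\infty$ and $f(y+\ell)>0$, the inequality is strict for $\ell-\rho_\ell<t\le\ell$. The mirror statement holds to the left of $y$.

**Lemma 3.** If $K<\infty$, $\ell\le\pi/2$ and $m\in\mathbb S^3$, then $Q\mapsto\Phi_\ell(\arcsin m^\top Q)$ satisfies the bounds of Definition 2.

### 4.2. Candidate Pair

Let $K<\infty$, $\Phi=\Phi_{\ell_*}$ and $\mathbb Q=\{-1,1\}$. The parameters are
$$u\in\mathbb S^2,\qquad b\in(\ell_*,\pi/2),\qquad \alpha\in(0,\pi/2),\qquad k>0,\qquad A=A^\top>0.$$
Choose unit vectors $n_1,n_2,n_3$ orthogonal to $u$, at mutual angles $2\pi/3$. Put $v_i=\cos\alpha\,u+\sin\alpha\,n_i$ and $M=[v_1\ v_2\ v_3]$. Since
$$MM^\top=3\cos^2\!\alpha\;uu^\top+\tfrac32\sin^2\!\alpha\,(I_3-uu^\top),$$
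the matrix $M$ is invertible. For $\epsilon\ne0$, define
$$h(\epsilon)=\frac{z^\top Dz}{z^\top z},\qquad z=M^{-1}\epsilon,\qquad D=\operatorname{diag}(0,\tfrac12,1).$$
This function takes values in $[0,1]$ and is invariant under nonzero scalings of $\epsilon$. Its gradient vanishes exactly when $\epsilon$ is parallel to some $v_i$.

Set
$$s_q=\eta\sin b-q\,u^\top\epsilon\cos b,\qquad \psi_q=\arcsin s_q,\qquad G_q=\frac{\epsilon^\top A\epsilon}{\epsilon^\top A\epsilon+s_q^2}.$$
The candidate is
$$U(Q,q)=\bigl(1+kh(\epsilon)\bigr)\,\Phi(\psi_q)+k\,G_q. \tag{5}$$
On $\mathcal A$ we have $|\psi_q|=b>\ell_*$, so $\Phi(\psi_q)$ vanishes near $\mathcal A$. The first term of (5) is defined to be zero there. The denominator of $G_q$ never vanishes. Hence $U$ is $\mathcal C^1$ with Lipschitz gradient, and
$$U=\frac{k\,\epsilon^\top A\epsilon}{\sin^2b}+O(|\epsilon|^3)\quad\text{near }\mathcal A.$$

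Geometrically, $\Phi(\psi_q)$ raises a ridge along the great sphere $\{s_q=0\}$. The factor $h$ tilts the ridge so that its critical points lie where the other potential is low. The term $G_q$ removes all critical points off the ridge and off $\mathcal A$.

### 4.3. Central Synergism and the Optimal Gap

**Proposition 1.** For every choice of the parameters, (5) is consistent and centrally synergistic. Its critical points outside $\mathcal A\times\mathbb Q$ are exactly $(\pm Q_{i,q},q)$ for $i=1,2,3$, where
$$Q_{i,q}=\frac1N\begin{bmatrix}q\cos\alpha\cos b\\ \sin b\;v_i\end{bmatrix},\qquad N=\sqrt{1-\sin^2\!\alpha\cos^2b}.$$
Its gap satisfies
$$\Delta(U)>\delta_0:=\Phi(0)-\Phi(\bar\psi)>0,\qquad \bar\psi=\arcsin\frac{\cos\alpha\,\sin2b}{N}. \tag{6}$$

*Proof.* Both terms of (5) are even in $Q$ and nonnegative. Both vanish on $\mathcal A$, and $G_q>0$ elsewhere. It remains to establish statements (S1)–(S3).

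*(S1) There is no critical point with $Q\notin\mathcal A$ and $s_q\neq0$.*

By consistency, assume $s_q>0$. Write $Q=\gamma_v(t)$ with $0<t<\pi$. Along this meridian $h$ is constant, and
$$s_q=R\sin(t_v-t),\qquad R>0,\quad t_v\in(0,\pi),\quad R\sin t_v=\sin b.$$
In particular, $t<t_v$. We have
$$G_q=\Bigl(1+\frac{(s_q/\sin t)^2}{v^\top Av}\Bigr)^{-1},\qquad \frac{d}{dt}\frac{s_q}{\sin t}=-\frac{\sin b}{\sin^2t}<0,$$
so $dG_q/dt>0$.

If $t_v-t\le\pi/2$, then $ds_q/dt\le0$, which gives $d\Phi(\psi_q)/dt\ge0$. Otherwise $s_q>R\sin t_v=\sin b$, and $\Phi(\psi_q)$ vanishes near $Q$. In both cases $dU/dt>0$.

*(S2) The critical points with $s_q=0$ are $\pm Q_{i,q}$.*

On $\{s_q=0\}$, both $\Phi(\psi_q)$ and $G_q$ attain their maxima. Therefore $\operatorname{grad}U=k\Phi(0)\operatorname{grad}h$ there. By homogeneity, the Euclidean gradient of $Q\mapsto h(\epsilon)$ is tangent to $\mathbb S^3$. It vanishes exactly when $\epsilon$ is parallel to some $v_i$. Solving $s_q=0$ for $\eta$ gives $\pm Q_{i,q}$.

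*(S3) Inequality (6) holds.*

At $Q_{i,q}$ we have $|s_{-q}|=\cos\alpha\sin2b/N>0$. Hence
$$U(Q_{i,q},q)-U(Q_{i,q},-q)=(1+kh(v_i))\,\delta_0+k(1-G_{-q})>\delta_0.$$
Since $\mathcal N$ is finite, the claim follows. ∎

**Theorem 1.** Let $0<L<\infty$ and $0<K\le\infty$. Then the following hold:

1. Every centrally synergistic $U\in\mathcal U(L,K)$, with any finite number of potentials, has $\Delta(U)<\delta_c$.
2. For every $\delta\in(0,\delta_c)$ and every $A=A^\top>0$, a positive multiple of a pair (5) belongs to $\mathcal U(L,K)$ and is consistent and centrally synergistic with gap exceeding $\delta$. If $K=\infty$, the pair is built with a large finite value of $K$. If $\delta\ge\frac35\delta_c$, it can be chosen with $\max U<2\delta$.
3. Over all consistent synergistic families in $\mathcal U(L,K)$, central or not, the supremum of $\Delta$ is $\max\{\delta_c,\delta_n\}$. It is approached with two potentials.

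*Proof.* The proof has three parts.

**Part 1: upper bounds.** Let $U\in\mathcal U(L,K)$ be synergistic, and either central or consistent. Then $\mathcal B=\mathcal A\times\mathbb Q_0$ for a nonempty $\mathbb Q_0\subset\mathbb Q$. For $p\in\mathbb Q_0$, let $c_p$ be the infimum, over continuous paths from $\mathbf i$ to $-\mathbf i$, of the maximum of $U(\cdot,p)$ on the path.

*(S1) The number $c_p$ is a positive critical value of $V=U(\cdot,p)$.*

Every such path meets $\{\eta=0\}$, so $c_p>0$. Suppose that $c_p$ is not a critical value. Then $\operatorname{grad}V\ne0$ on $\{|V-c_p|\le2e\}$ for some $e\in(0,c_p/2)$. Approximating and cutting off a multiple of $-\operatorname{grad}V$, we obtain a smooth vector field supported in this set. Along it, $\dot V\le0$ everywhere and $\dot V\le-1$ on $\{|V-c_p|\le e\}$. Its flow for time $2e$ fixes $\mathcal A$ and maps $\{V\le c_p+e\}$ into $\{V\le c_p-e\}$. This contradicts the definition of $c_p$.

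*(S2) Let $p\in\mathbb Q_0$ and $f(t)=U(\gamma_v(t),p)$. If $y\in(0,\pi)$, $f'(y)=0$ and $f(y)\ge H(\ell)$, then $\ell\le y\le\pi-\ell$.*

Indeed, $f(0)=f(\pi)=0$, whereas Lemma 2 gives $f>0$ on $(y-\ell,y+\ell)$.

Now choose $q\in\mathbb Q_0$ with $c_q$ minimal, and define $\ell$ by $H(\ell)=c_q$. By (S1), $U(\cdot,q)$ has a critical point $Q_*=\gamma_v(x)$ at level $H(\ell)$. By (S2), $\ell\le x\le\pi-\ell$, and so $\ell\le\pi/2$. Let $p$ minimize $U(Q_*,\cdot)$. Since $(Q_*,q)\in\mathcal N$,
$$\Delta(U)\le\mu_U(Q_*,q)=H(\ell)-U(Q_*,p). \tag{7}$$

*(S3) If $p\in\mathbb Q_0$, then $\Delta(U)<\delta_c$.*

Let $y$ maximize $f(t)=U(\gamma_v(t),p)$ on $[0,\pi]$. The meridian is an admissible path, so $f(y)\ge c_p\ge H(\ell)$. Thus $y$ is interior and $f'(y)=0$. By (S2), $|x-y|\le\pi-2\ell$. Lemma 2 gives
$$U(Q_*,p)=f(x)\ge\Phi_\ell(x-y)\ge\Phi_\ell(\pi-2\ell). \tag{8}$$
By (7) and Lemma 1, $\Delta(U)\le g(\ell)\le\delta_c$.

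Suppose that $\Delta(U)=\delta_c$. Then $\ell=\ell_*$, and equality holds throughout (8). If $K=\infty$, this gives $f(x)=0$, which is impossible for $0<x<\pi$.

If $K<\infty$, then $\pi-2\ell=\ell-\rho/3$ lies in $(\ell-\rho,\ell)$. Strict monotonicity of $\Phi_\ell$ forces $\{x,y\}=\{\ell,\pi-\ell\}$. The point at distance $\ell$ from $y$ on the side of $x$ is then $2\ell$ or $\pi-2\ell$, and $f$ is positive at both. By Lemma 2, the first inequality in (8) is strict, a contradiction.

*(S4) If $p\notin\mathbb Q_0$, then $\Delta(U)\le\delta_n$.*

A global minimizer of $U(\cdot,p)$ gives a point of $\mathcal N$. Since $U\ge\mu_U$, it follows that $U(\cdot,p)\ge\Delta(U)$ everywhere. Then (7) yields $2\Delta(U)\le H(\pi/2)=2\delta_n$.

This proves item 1 and the upper bound in item 3.

**Part 2: the central pair.** Since $\delta_c$ increases to $\pi L/3$ as $K\to\infty$, it suffices to treat finite $K$. As $b\downarrow\ell_*$ and $\alpha\downarrow0$, we have $\bar\psi\to\pi-2\ell_*$. Hence $\delta_0\to g(\ell_*)=\delta_c$. Fix $b$ and $\alpha$ with $\delta_0>\delta$.

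Write $U=\Phi(\psi_q)+kR_q$, where $R_q=h\,\Phi(\psi_q)+G_q$. The function $R_q$ does not depend on $k$ and has a Lipschitz gradient. By Lemma 3, there is a constant $C$, independent of $k$, such that $U/(1+kC)\in\mathcal U(L,K)$. By Proposition 1, its gap exceeds $\delta_0/(1+kC)$, which is larger than $\delta$ for small $k$.

Finally, $\max U\le(1+k)H(\ell_*)+k$ and $H(\ell_*)\le\frac{18}{17}\delta_c$. For small $k$ this gives the last assertion of item 2.

**Part 3: a noncentral pair.** It remains to approach $\delta_n$ when $\delta_n>\delta_c$, in which case $K<\infty$. Choose an invertible $4\times4$ matrix $\hat M$ whose columns are unit vectors within distance $\alpha$ of $\mathbf i$. Let $\hat h(Q)=z^\top\hat Dz/z^\top z$, where $z=\hat M^{-1}Q$ and $\hat D=\operatorname{diag}(0,\frac13,\frac23,1)$. Put
$$U(Q,1)=\Phi_{\pi/2}(\arcsin\eta),\qquad U(Q,2)=\delta_n+k\hat h(Q).$$
This pair is consistent and has zero set $\mathcal A\times\{1\}$. For small $k$ it belongs to $\mathcal U(L,K)$.

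The undesired critical points of $U(\cdot,1)$ form the set $\{\eta=0\}$. There $U(\cdot,1)=2\delta_n$, so $\mu_U\ge\delta_n-k$. The critical points of $U(\cdot,2)$ are the columns of $\pm\hat M$. At these points and on $\mathcal A$, we have $U(\cdot,1)\le L\alpha$, so $\mu_U(\cdot,2)\ge\delta_n-L\alpha$. Letting $\alpha\to0$ and then $k\to0$ completes the proof. ∎

**Remark 1.** A single potential has $\mu_U\equiv0$, so two is minimal. The upper bound needs centrality or consistency. The pair $1-q\eta$ of [3] has neither property, and its gap is $2$ with $L=1$.

**Remark 2.** For $K=\infty$, Part 1 uses differentiability only near the levels $c_p$ in (S1). The bound $\Delta<\pi L/3$ therefore also holds for central or consistent $L$-Lipschitz families that are $\mathcal C^1$ off a closed set, provided that the points of this set are counted as critical. This covers the nonsmooth potentials of [7]. The designs of [10,11,12] lie outside Definition 1, and we claim nothing about them.

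### 4.4. Gap Versus Strength of the Feedback

For small $k$, the gradient of (5) is small wherever $\Phi(\psi_q)=0$, so convergence is slow there. The next theorem shows that a gap close to $\pi L/3$ always forces weak feedback somewhere on the flow set.

Let $\sigma\in(0,1)$ and $r\in(0,\pi/3)$. We say that $(U,\delta)$ has *floor* $(\sigma,r)$ if
$$|\kappa_U(Q,q)|\ge\sigma L\qquad\text{whenever }\mu_U(Q,q)\le\delta\text{ and }d(Q)\ge r.$$

**Theorem 2.** The following hold:

1. If $U\in\mathcal U(L,\infty)$ is centrally synergistic with gap exceeding $\delta$, and $(U,\delta)$ has floor $(\sigma,r)$, then
$$\delta<L\,\frac{\pi(1-\sigma)+2\sigma r}{3-\sigma}.$$
2. If $0<\delta<\pi L(1-\sigma)/(3-\sigma)$, then for every $r$ there is a finite, smooth, consistent family $U\in\mathcal U(L,\infty)$ that is centrally synergistic with gap exceeding $\delta$, such that $(U,\delta)$ has floor $(\sigma,r)$.

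In particular, the supremum of the admissible $\delta$ tends to $\pi L(1-\sigma)/(3-\sigma)$ as $r\to0$.

*Proof.* Item 2 is proved in Appendix B. For item 1, scale so that $L=1$, and let $m=\min_pU(\cdot,p)$. We first show that
$$m\ge\sigma(d-r). \tag{9}$$
Fix $Q_0$ and $\sigma'\in(0,\sigma)$. Let $Q_1$ minimize $m+\sigma'\operatorname{dist}(\cdot,Q_0)$, and let $p$ attain $m(Q_1)$. For every $Q$,
$$U(Q,p)\ge m(Q)\ge U(Q_1,p)-\sigma'\operatorname{dist}(Q,Q_1).$$
Thus $|\kappa_U(Q_1,p)|\le\sigma'$, while $\mu_U(Q_1,p)=0$. The floor forces $d(Q_1)<r$. Hence
$$m(Q_0)\ge\sigma'\operatorname{dist}(Q_1,Q_0)\ge\sigma'(d(Q_0)-r),$$
and (9) follows as $\sigma'\uparrow\sigma$.

Now take $Q_*$ and $\ell$ from Part 1 of the proof of Theorem 1. Here $H(\ell)=\ell$ and $d(Q_*)\ge\ell$. Combining $\delta<\mu_U(Q_*,q)$ with (9) and with (8) gives, respectively,
$$\delta<(1-\sigma)\ell+\sigma r,\qquad \delta<\pi-2\ell.$$
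Adding twice the first inequality to $1-\sigma$ times the second proves item 1. ∎

**Remark 3.** With floor $(\sigma,r)$, the kinematic loop satisfies $\dot U\le-k_p\sigma^2L^2/2$ while $d\ge r$. Since $U\le\pi L/2$, it reaches $\{d\le r\}$ within time $\pi/(\sigma^2k_pL)$. From a half turn, any control with $|\omega|\le k_pL$ needs time at least $(\pi-2r)/(k_pL)$.

### 4.5. Control Design

**Corollary 1.** Let $\frac35\delta_c\le\delta<\delta_c$. Use in (2)–(3) a pair from item 2 of Theorem 1 with $\max U<2\delta$. Then the following hold:

1. Both closed loops have the stability property of Fact 1.
2. Each kinematic solution jumps at most once. So does each dynamic solution that starts from rest.
3. Suppose that the controller receives a measured quaternion, of arbitrary sign, whose attitude differs from the true one by a rotation of at most $\vartheta$. Then the true attitudes at two consecutive jumps differ by a rotation of at least $2\delta/L-2\vartheta$.

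*Proof.* Item 1 is Fact 1. For item 2, use $U$ for the kinematic loop and $U+\omega^\top J\omega/(4k_p)$ for the dynamic loop. Their derivatives along flows are $-k_p|\kappa_U|^2/2$ and $-k_d|\omega|^2/(2k_p)$. Each is nonnegative, starts below $2\delta$, and drops by at least $\delta$ at every jump.

For item 3, the function $U(\cdot,1)-U(\cdot,-1)$ is even and $2L$-Lipschitz. Its measured value changes by at least $2\delta$ between consecutive jumps. The measured attitudes therefore differ by a rotation of at least $2\delta/L$, and the triangle inequality gives the claim. ∎

For $K=\infty$, the angle $2\delta/L$ can be made arbitrarily close to $120^\circ$. Item 3 concerns switching only. It does not assert convergence under measurement errors of that size.

## 5. Comparison with Angular Warping

The pair $U_w$ of [1] depends on a matrix $A$ with eigenvalues $0<\lambda_1<\lambda_2<\lambda_3$ and unit eigenvectors $e_i$. It also depends on an axis $u$ with all $u^\top e_i\neq0$ and on a gain $k_w\in(0,\lambda_1/\lambda_3)$. By the computation in [1, Section 4.2], for each $i$ it has a critical point at level $\lambda_i$ where
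$$\mu_{U_w}=4\xi_i\,(u^\top e_i)^2\bigl(\lambda_i-\xi_i\,u^\top Au\bigr),\qquad 0\le \xi_i\le\sin^2k_w. \tag{10}$$

**Proposition 2.** If $U_w\in\mathcal U(L,K)$, then $\Delta(U_w)<\frac{17}{24}\delta_c$. If $K=\infty$, then $\Delta(U_w)<\frac12\delta_c$.

*Proof.* Maximizing (10) over all real $\xi_i$ gives
$$\Delta(U_w)\le\frac{(u^\top e_i)^2\lambda_i^2}{u^\top Au}.$$
Dividing by $\lambda_i$ and summing yields $\Delta(U_w)\sum_i\lambda_i^{-1}\le1$. Hence $\Delta(U_w)<\lambda_3/3$. Since $\lambda_3$ is a critical value, statement (S2) in the proof of Theorem 1 gives $\lambda_3\le H(\pi/2)=2\delta_n$. Finally, $\delta_n\le\frac{17}{16}\delta_c$ in general, and $\delta_n=\frac34\delta_c$ when $K=\infty$. ∎

**Example 1.** Consider (5) with $A=I_3$, a matrix excluded in [1], and let $\tan\alpha\le\sqrt2$. We have the following bounds:

- $|\nabla h|\le\|M\|\|M^{-1}\|/|\epsilon|=\sqrt2\cot\alpha/|\epsilon|$.
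- $\Phi(\psi_q)\le L\,d(Q)\le\pi L|\epsilon|/2$.
- $|\operatorname{grad}G_q|\le\sqrt2\,(|\epsilon|^2+s_q^2)^{-1/2}\le2$, because $|\epsilon|^2+s_q^2\ge1-\cos b\ge\frac12$.

Consequently,
$$\max|\kappa_U|\le L+k\Bigl(L+\frac{\pi L\cot\alpha}{\sqrt2}+2\Bigr).$$
Build $\Phi$ with $L=1$ and $K=20$, and take $b=1.06$, $\alpha=0.3$ and $k=0.01$. Then (6) gives $\Delta(U)>0.94$, while $\max|\kappa_U|<1.102$. The ratio $\Delta/\max|\kappa|$ thus exceeds $0.85$, against the supremum $\pi/3\approx1.047$.

The simulations in [1] use $A=\operatorname{diag}(0.6,0.8,1)$, $u=[1,1,1]^\top/\sqrt3$ and $k_w=0.54$. For these values (10) gives $\Delta(U_w)<0.137$, and $\max|\kappa_{U_w}|\ge2\lambda_3/\pi$. The same ratio is therefore below $0.22$.

## 6. Conclusion

Under bounds on the gradient and the Hessian, the supremum of the gap of finite centrally synergistic families is $\delta_c$. An explicit consistent pair approaches it, so additional potentials cannot enlarge the gap. When only the gradient is bounded, requiring a fraction $\sigma$ of that bound on the flow set, outside a vanishing neighborhood of the target, lowers the supremum to $\pi L(1-\sigma)/(3-\sigma)$. We have not determined how many potentials this last value requires, or its counterpart for finite $K$.

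## Appendix A. Proofs of Lemmas 1–3

*Proof of Lemma 1.* If $K=\infty$, then $g(\ell)=L\min\{\ell,\pi-2\ell\}$, and the claims are immediate. Let $K<\infty$. On $(0,\pi/3]$, the function $g=H$ increases strictly.

For $\ell\ge\pi/3$, put $z=3\ell-\pi$. While $z\le\rho_\ell$, formula (4) gives $g=H(\ell)-Kz^2/2$. Since $H'=K\rho_\ell$, we obtain $g'=K(\rho_\ell-3z)$, which decreases strictly. Once $z\ge\rho_\ell$, the function $g=\int_0^{\pi-2\ell}\min\{L,Kt\}\,dt$ decreases strictly.

The unique maximizer therefore solves $\rho_\ell=9\ell-3\pi$. The solution is $\ell_*$, with $\rho_{\ell_*}=\rho$, and
$$g(\ell_*)=K\rho(\ell_*-\rho)-\frac{K\rho^2}{18}=K\rho\Bigl(\frac\pi3-\frac{17\rho}{18}\Bigr)=\delta_c.$$
Since $\rho\le3\pi/17$, we have $\delta_c\ge17K\rho^2/18$. Hence $H(\ell_*)=\delta_c+K\rho^2/18\le\frac{18}{17}\delta_c$. ∎

*Proof of Lemma 2.* If $K=\infty$, the claim follows from $f\ge0$ and $|f'|\le L$. Let $K<\infty$. By symmetry, consider $t\ge0$, and put $e(t)=f(y+t)-\Phi_\ell(t)$.

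On $[0,\ell-\rho_\ell]$ we have $f'(y+t)\ge-\min\{L,Kt\}=\Phi_\ell'(t)$, so $e\ge0$ there. On $[\ell-\rho_\ell,\ell]$ we have $\Phi_\ell''=K$, so $e$ is concave. It is nonnegative at both endpoints, because $e(\ell)=f(y+\ell)$. Hence $e\ge0$ on this interval, and $e>0$ on $(\ell-\rho_\ell,\ell]$ if $e(\ell)>0$. For $t\ge\ell$ the claim is just $f\ge0$. ∎

*Proof of Lemma 3.* Near $\pm m$, the function equals either $0$ or $K\operatorname{dist}(\cdot,\pm m)^2/2$. It is therefore $\mathcal C^1$ on all of $\mathbb S^3$.

Along a unit-speed great circle $\gamma$, let $\varphi=\arcsin m^\top\gamma$. Away from $\pm m$ we have $|\varphi'|\le1$. Differentiating $\sin\varphi=m^\top\gamma$ twice gives $\varphi''=-(1-\varphi'^2)\tan\varphi$. Thus $f=\Phi_\ell(\varphi)$ satisfies $|f'|\le L$. Unless $f$ is constant, we have, apart from isolated points,
$$f''=\varphi'^2\,\Phi_\ell''(\varphi)-(1-\varphi'^2)\,\Phi_\ell'(\varphi)\tan\varphi.$$
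Here $|\Phi_\ell''|\le K$, and
$$|\Phi_\ell'(\varphi)\tan\varphi|\le K(\pi/2-|\varphi|)\tan|\varphi|\le K,$$
because $x\le\tan x$ on $[0,\pi/2)$. So $|f''|\le K$. ∎

## Appendix B. Proof of Item 2 of Theorem 2

Scale so that $L=1$. Choose $\sigma_1\in(\sigma,1)$ such that $\delta<\delta_1$, where
$$a=\frac{\pi}{3-\sigma_1}\in\Bigl(\frac\pi3,\frac\pi2\Bigr),\qquad \delta_1=(1-\sigma_1)a=\pi-2a.$$
Decreasing $r$ only strengthens the claim, so assume $r<a/2$. For $u\in\mathbb S^2$, define
$$F_u(Q)=\min_{0\le t\le a}\{\sigma_1t+\operatorname{dist}(Q,\gamma_u(t))\},\qquad W_u(Q)=\min\{F_u(Q),F_u(-Q)\}.$$
The function $W_u$ is even, and $1$-Lipschitz in each of $Q$ and $u$. The triangle inequality and the choice $t=0$ give $\sigma_1d\le W_u\le d$. Put
$$Z_u=\{Q:F_u(Q)=F_u(-Q)\},\qquad O_u=\{Q:F_u(Q)<F_u(-Q)\}\setminus\{\mathbf i\}.$$

*(S1) If $\operatorname{dist}(Q,\mathbf i)<a$, then $F_u(Q)<F_u(-Q)$.*

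With $x=\operatorname{dist}(Q,\mathbf i)$, we have
$$F_u(-Q)\ge\pi-x-(1-\sigma_1)a=2a-x>x\ge F_u(Q).$$
Consequently, $d\ge a$ on $Z_u$, and $\operatorname{dist}(\cdot,\mathbf i)<\pi-a$ on the open set $O_u$.

*(S2) For $Q\in Z_u$, there is $u'\in\mathbb S^2$ with $W_u(Q)-W_{u'}(Q)\ge\delta_1$.*

Replacing $Q$ by $-Q$ if necessary, assume $u^\top\epsilon\le0$. Then $Q^\top\gamma_u(t)\le|\eta|$ for $t\in[0,a]$. Therefore $W_u(Q)=F_u(Q)\ge d(Q)$.

On the other hand, one of $\pm Q$ equals $\gamma_{u'}(d(Q))$ for some $u'$. Since $d(Q)\ge a$, the choice $t=a$ gives $W_{u'}(Q)\le\sigma_1a+d(Q)-a=d(Q)-\delta_1$.

*(S3) For each $v$, the function $f(x)=F_u(\gamma_v(x))$ satisfies $f(x)-f(y)\ge\sigma_1(x-y)$ whenever $0\le y<x\le\pi-a$.*

Let $t$ attain the minimum defining $f(x)$. We use the identity
$$\gamma_v(x)^\top\gamma_u(t)=\frac{1+u^\top v}2\cos(x-t)+\frac{1-u^\top v}2\cos(x+t).$$
Suppose first that $t\ge x-y$, and decrease both $x$ and $t$ by $x-y$. Since $x+t\le\pi$, this inner product does not decrease, and the claim follows. If instead $t<x-y$, then
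$$f(x)\ge\sigma_1t+x-t\ge y+\sigma_1(x-y)\ge f(y)+\sigma_1(x-y).$$

Let $X$ be the unit vector field along the meridians on $\mathbb S^3\setminus\mathcal A$, directed from $\mathbf i$ to $-\mathbf i$. By (S1) and (S3), $X^\top\operatorname{grad}W_u\ge\sigma_1$ almost everywhere on $O_u$.

*Smoothing.* Choose $e>0$ so small that
$$3e\le\sigma_1r,\qquad \frac{\delta_1-6e}{1+e}>\delta,\qquad \frac{\sigma_1-2e}{1+e}\ge\sigma.$$
Let $\mathbb Q\subset\mathbb S^2$ be a finite $e$-dense set. For $u\in\mathbb Q$, put
$$\tilde W_u(Q)=\int_{\mathrm{SO}(4)}W_u(RQ)\,\chi(R)\,dR,$$
where $\chi$ is a smooth probability density with respect to Haar measure, supported near the identity. Each $\tilde W_u$ is smooth, even and $1$-Lipschitz, and
$$X(Q)^\top\operatorname{grad}\tilde W_u(Q)=\int(RX(Q))^\top(\operatorname{grad}W_u)(RQ)\,\chi(R)\,dR.$$
As $R\to I$, the difference $RX(Q)-X(RQ)$ tends to zero uniformly on compact subsets of $O_u$. We can therefore choose $\chi$ so that, for all $u\in\mathbb Q$, we have $|\tilde W_u-W_u|\le e/2$, and $X^\top\operatorname{grad}\tilde W_u\ge\sigma_1-e$ on the compact set
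$$C_u=\{Q\in O_u:\operatorname{dist}(Q,\mathbf i)\ge e/2,\ \operatorname{dist}(Q,Z_u)\ge e\}.$$

Choose smooth functions $\zeta$ and $\beta$, with derivatives in $[0,1]$, as follows:

- $\zeta=0$ on $(-\infty,e]$, and $\zeta'=1$ on $[2e,\infty)$.
- $\beta(t)=t^2/2$ for small $t\ge0$, $\beta'>0$ on $(0,r]$, and $\beta$ is constant on $[2r,\pi/2]$.

Define
$$U(Q,u)=\frac{\zeta(\tilde W_u(Q))+e\,\beta(d(Q))}{1+e}.$$
This family is smooth and consistent, belongs to $\mathcal U(1,\infty)$, and vanishes exactly on $\mathcal A\times\mathbb Q$.

*(S4) If $\operatorname{dist}(Q,Z_u)\le e$, then $\mu_U(Q,u)>\delta$.*

Apply (S2) at a nearest point of $Z_u$. Replacing $u'$ by an element of $\mathbb Q$ loses at most $e$. Moving to $Q$ loses at most $2e$, and smoothing loses at most $e$. Applying $\zeta$ loses at most $2e$, since $0\le t-\zeta(t)\le2e$ for $t\ge0$. The terms in $\beta$ cancel. Hence $\mu_U(Q,u)\ge(\delta_1-6e)/(1+e)>\delta$.

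*(S5) If $\operatorname{dist}(Q,Z_u)>e$ and $Q\notin\mathcal A$, then $\operatorname{grad}U(Q,u)\ne0$. If also $d(Q)\ge r$, then $|\operatorname{grad}U(Q,u)|\ge\sigma$.*

By consistency, assume $Q\in O_u$. If $d(Q)\ge r$, then $Q\in C_u$ and $\tilde W_u(Q)\ge\sigma_1r-e/2\ge2e$. Therefore
$$X^\top\operatorname{grad}U\ge\frac{\sigma_1-2e}{1+e}\ge\sigma.$$
If $d(Q)<r$, then (S1) gives $d(Q)=\operatorname{dist}(Q,\mathbf i)$, so $\beta\circ d$ has a positive derivative along $X$. The derivative of $\zeta\circ\tilde W_u$ along $X$ is nonnegative. Indeed, either $Q\in C_u$, or $d(Q)<e/2$ and $\zeta\circ\tilde W_u$ vanishes near $Q$.

Statements (S4) and (S5) give both central synergism with gap exceeding $\delta$ and the floor $(\sigma,r)$. ∎
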